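# From Statistical Defaults to NP: A Robust Fagin Theorem and the Limits of Maximum Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that samples a large domain can learn that a quantifier-free condition holds of almost all tuples, but not that it holds of all of them. We determine how much such a statistical default can say when function symbols and equality are available, as they are in the language of Bacchus, Grove, Halpern, and Koller. A class of finite worlds is in NP if and only if it is robustly defined by one quantifier-free default over a larger vocabulary. This means that every member of the class can be expanded to satisfy the default without exception, and that every world with a small fraction $\tau$ of exceptions is within distance $O(\tau)$ of the class. No order or arithmetic is built in. For a first-order knowledge base, the default can also be chosen to preserve all random-worlds degrees of belief in the original vocabulary. We then settle a precise version of the conjecture that maximum entropy does not extend beyond unary predicates. Over a vocabulary without constants, unconditional quantifier-free statistics have a computable leading-order entropy exactly when there is no function symbol, or just one and it is unary.

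## 1 Introduction

Suppose that an inspector wants to know whether a hospital ward has always been sterile. She has a small theory: the ward was sterile on the first day, and every sterile day is followed by another. The records are too long to read, so she samples them and finds no exception. What she has learned is that *almost every* sterile day is followed by another. Bacchus, Grove, Halpern, and Koller [BGHK96] took assertions of this kind as the meaning of default rules. Their random-worlds method turns such assertions into degrees of belief.

The inspector's default is much weaker than her theory. A ward that becomes contaminated halfway through its history, and stays so, violates the rule only once. Yet it is far from every world in which the theory is true. Here she can do better by sampling a different assertion, namely that the ward is sterile. Is there always such a repair? A first-order theory may have alternating quantifiers and long chains of consequences, and one exception can break any of them.

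We show that there is always a repair, provided that the vocabulary may be enlarged by function and predicate symbols. Call an assertion $\|\psi\|\approx 1$, with $\psi$ quantifier-free, a *plain default*. Say that it *robustly defines* a class of finite worlds if two conditions hold. Every member of the class can be expanded to satisfy $\psi$ everywhere. Conversely, every world in which $\psi$ fails on a small fraction $\tau$ of tuples can be turned into a member by changing a fraction $O(\tau)$ of its elements and table entries.

Our main theorem is that **the robustly definable classes are exactly those in NP**. This strengthens Fagin's characterization of NP in the way that the PCP theorem strengthens the usual definition. The checker, however, is now a single quantifier-free formula. It does no computation and does not know the size of the domain. All of the symbols it reads, apart from equality, may be interpreted by an adversary.

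For a first-order knowledge base we can arrange more. The same default gives every query in the original vocabulary the degree of belief that the knowledge base gave it.

This expressive power bears on a conjecture of [BGHK96, GHK94]. For unary predicates, random worlds is governed by maximum entropy, and these authors conjectured that nothing comparable is possible for richer vocabularies. They did not fix a formal statement. We propose one, for unconditional quantifier-free statistics, and find its exact boundary among vocabularies without constants. Predicates of any arity, together with one unary function, admit a computable entropy. With two unary functions there is no computable entropy. With one function of higher arity, some statistics have no entropy at all.

Section 2 reviews the earlier work that we build on, and Section 3 gives the definitions. Section 4 presents the results on defaults and Section 5 those on maximum entropy. Section 6 discusses limitations, and Section 7 concludes. The longer proofs are in the appendix.

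## 2 Statistics and proofs

### 2.1 Maximum entropy

Grove, Halpern, and Koller established the connection between random worlds and maximum entropy for unary predicates [GHK94]. They also showed that degrees of belief are undecidable for non-unary first-order knowledge bases [GHK96]. That argument uses exact universal and existential assertions. It leaves open what happens when the knowledge consists of proportions that can be estimated by sampling.

Later work gives a positive answer for many relational statistics. Chatterjee and Varadhan [CV11] proved a large deviation principle for dense graphs, and the mean-field methods of [CD16, Aus19] apply more widely. Maximum entropy under relational statistics is studied in [KWDS18, ARW26]. We regard the function-free part of our entropy theorem as an application of these established ideas.

The local statistics of unary functions have been studied separately. Nešetřil and Ossona de Mendez [NO19] treat finite approximations of a single mapping. Bowen, Chapman, Lubotzky, and Vidick [BCLV24, BCV24] show that the local statistics of several permutations cannot be approximated effectively. Our result for two unary functions is a short reduction from their theorem.

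### 2.2 Definability and local checking

Fagin [Fag74] proved that NP is captured by existential second-order logic. After Skolemization, this says that every class in NP is defined by a condition $\|\psi\|=1$ on auxiliary symbols. It says nothing about $\|\psi\|\ge 0.999$. Papadimitriou and Yannakakis [PY91] began the study of the number of tuples that satisfy such a formula. Atserias and Dawar [AD19] prove logical analogues of inapproximability results. Lovász and Vesztergombi [LV13] show that auxiliary vertex and edge colorings do not enlarge the class of testable dense graph properties.

The PCP theorem [AS98, ALM+98] gives proofs that can be checked by reading a constant number of bits. We use the version with a polylogarithmic-time verifier [BGH+05, Mie09].

### 2.3 Discussion

If the domain came with a numbering and with the verifier's address functions built in, our main theorem would follow readily from [Mie09]. The problem is to dispense with this built-in structure. Its usual axioms are inductive, and so are as fragile as the inspector's theory.

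We solve the problem by verifying polynomial-time computations with a fixed finite system of multilinear identities, over a group that is itself only approximately given. Several ingredients are known. Linearity testing and self-correction come from [BLR93]. That an almost associative operation is close to a group was proved by Levi, under a cancellation hypothesis (see [GL20]); we prove the variant that we need. Attaching a proof of proximity to each fact about a codeword is a device of [BGH+06]. Constant-query proofs of length $2^{n^\epsilon}$, comparable to those that our identities provide, are constructed by other means in [ABS+25].

## 3 The formalism

### 3.1 The language

A vocabulary $\Phi$ is a finite set of predicate and function symbols. Predicates have positive arity, constants are functions of arity 0, and equality is always available. A *world* is a finite nonempty $\Phi$-structure. We write $\mathcal W_N(\Phi)$ for the set of worlds with domain $\{1,\dots,N\}$. Classes of worlds are assumed closed under isomorphism. For purposes of complexity, a world is given by its tables.

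The language $\mathcal L^\approx$ of [BGHK96] adds to first-order logic the proportion $\|\varphi\|_{\bar x}$ of tuples $\bar x$ that satisfy $\varphi$, as well as conditional proportions. These are compared by connectives $\approx_i$ and $\preceq_i$, interpreted with a tolerance $\tau_i>0$. We mainly use a small fragment.

**Definition 3.1:** A *statistic* is a proportion $\|\varphi\|$, where $\varphi$ is quantifier-free and the proportion is taken over all its variables. A *plain default* is a sentence $\|\psi\|\approx_1 1$, where $\|\psi\|$ is a statistic. It holds when $\|\psi\|\ge 1-\tau_1$.

A statistic can be estimated from a sample whose size does not depend on $N$. This is not true of a proportion conditioned on a rare property. Indeed, by the convention of [BGHK96] for empty classes, $\|\mathit{false}\mid\theta(\bar x)\|_{\bar x}\approx_1 1$ simply says $\forall\bar x\,\neg\theta(\bar x)$. We therefore exclude conditional proportions from the fragment.

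### 3.2 Degrees of belief

Let $\Pr_N^{\vec\tau}(\varphi\mid KB)$ be the fraction of the worlds in $\mathcal W_N(\Phi)$ satisfying $KB$ that also satisfy $\varphi$. Take its lim inf and its lim sup as $N\to\infty$. If these tend to a common value as $\vec\tau\to\vec 0$, that value is the *degree of belief* $\Pr_\infty(\varphi\mid KB)$. A knowledge base is *eventually consistent* if, for all small $\vec\tau$, it has models of all large sizes.

### 3.3 Robust definitions

Adding one element to a world changes a statistic by only $O(1/N)$. Our notion of distance must therefore allow small changes to the domain.

**Definition 3.2:** Let $W$ and $W'$ have domains $D$ and $D'$. Then $W$ is *$\epsilon$-close* to $W'$ if there are a set $D_0\subseteq D$ and an injection $\nu:D_0\to D'$ such that

(a) each of $D\setminus D_0$ and $D'\setminus\nu(D_0)$ has at most $\epsilon|D|$ elements, and

(b) $\nu$ preserves each symbol of arity $a$ at all but $\epsilon|D|^a$ tuples of $D_0^a$.

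A predicate is preserved at $\bar x$ if it has the same truth value at $\bar x$ and at $\nu\bar x$. A function $g$ is preserved at $\bar x$ if $g(\bar x)\in D_0$ and $\nu(g(\bar x))=g(\nu\bar x)$. Thus 0-close worlds are isomorphic.

**Definition 3.3:** A quantifier-free formula $\psi$ over a vocabulary $\Phi^+\supseteq\Phi$ *robustly defines* a class $\mathcal K$ of $\Phi$-worlds if there are constants $C,\tau_0>0$ such that

(a) every member of $\mathcal K$ has an expansion to $\Phi^+$, on the same domain, with $\|\psi\|=1$, and

(b) if $0\le\tau\le\tau_0$ and a $\Phi^+$-world has $\|\psi\|\ge1-\tau$, then its reduct to $\Phi$ is $C\tau$-close to a member of $\mathcal K$.

## 4 Properties of plain defaults

### 4.1 Expressive power

**Theorem 4.1:** *A class of finite worlds is robustly definable if and only if it is in NP.*

**Proof:** See the appendix. ∎

The construction has three layers. Three identities force about half of the domain, or more, to be close to a vector space $\mathbb F_2^n$. Multilinear identities then fix a basis and verify any given polynomial-time functions of $n$-bit strings. These identities tolerate errors, because a polynomial identity of bounded degree that fails anywhere fails often. Finally, the verified functions run a PCP verifier on an encoding of the world.

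The high threshold in a default turns out to be inessential.

**Corollary 4.2:** *Let $\mathcal K$ be in NP and let $\epsilon>0$. There is a quantifier-free $\psi$ over a larger vocabulary such that every member of $\mathcal K$ has an expansion with $\|\psi\|=1$, and the reduct of every world with $\|\psi\|\ge\epsilon$ is $\epsilon$-close to a member of $\mathcal K$.*

**Proof:** Take a robust definition and put $\tau=\min(\tau_0,\epsilon/C,1/2)$. Conjoin $j$ copies of it in disjoint variables, where $(1-\tau)^j<\epsilon$. This raises its proportion to the $j$th power. ∎

These results bear on the problem of *acceptance* raised in [BGHK96]: when may a sample justify adding an assertion to the knowledge base? Once suitable auxiliary tables are supplied, any fixed first-order theory can be confirmed to within distance $\epsilon$ from $O(1/\epsilon)$ random tuples, whatever the size of the domain. The tables need not be trusted.

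### 4.2 Degrees of belief

Theorem 4.1 says which worlds are possible. Degrees of belief also depend on how many expansions each world has, and these numbers can be controlled as well.

**Theorem 4.3:** *For every first-order sentence $KB_0$ over $\Phi$ there is a formula $\psi$ that robustly defines the finite models of $KB_0$ and has the following property. For all sentences $KB'$ and $\varphi$ of $\mathcal L^\approx$ over $\Phi$ such that $KB_0\wedge KB'$ is eventually consistent,*
$$\Pr{}_\infty(\varphi\mid \|\psi\|\approx_1 1\ \wedge\ KB')=\Pr{}_\infty(\varphi\mid KB_0\wedge KB').$$
*Either both sides exist and are equal, or neither exists.*

**Proof:** See the appendix. ∎

## 5 Statistics and maximum entropy

In this section $\Phi$ is nonempty and has no constants. Constants that name individuals in a query are added separately.

A list of statistics $s=(\|\varphi_1\|,\dots,\|\varphi_m\|)$ assigns to each world a point $s(W)\in[0,1]^m$. For $U\subseteq[0,1]^m$ put
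$$h_N(U)=\frac{\log|\{W\in\mathcal W_N(\Phi):s(W)\in U\}|}{\log|\mathcal W_N(\Phi)|}\ \in\ [0,1]\cup\{-\infty\}.$$
Let $U^\epsilon$ be the open $\epsilon$-neighborhood of $U$ in the maximum norm. For a function $H$ on $[0,1]^m$, write $H(U)$ for its supremum on $U$.

**Definition 5.1:** An *entropy* for $s$ is an upper semicontinuous function $H:[0,1]^m\to[0,1]\cup\{-\infty\}$ such that
$$\liminf_N h_N(U)\ge H(U)\ \text{ for open }U,\qquad \limsup_N h_N(F)\le H(F)\ \text{ for closed }F.$$
The vocabulary $\Phi$ *has a computable entropy* if every list $s$ has an entropy $H$ and there is an algorithm of the following kind. Given $s$, a closed rational box $F$, and a rational $\epsilon>0$, it returns $v\in\mathbb Q\cup\{-\infty\}$ with $H(F)-\epsilon\le v\le H(F^\epsilon)+\epsilon$.

For unary predicates, with $s$ listing the proportions of the atoms, $H$ is the normalized Shannon entropy. The definition keeps the property of Shannon entropy that makes it useful for random worlds.

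**Proposition 5.2:** *Let $KB$ be $\bigwedge_{i\le m}\|\varphi_i\|\approx_i\alpha_i\ \wedge\ \theta(\bar c)$ and let the query be $\varphi(\bar c)$. Here $\varphi_i,\theta,\varphi$ are quantifier-free over $\Phi$, and $\bar c$ is a tuple of distinct new constants. Suppose that $s=(\|\varphi_1\|,\dots,\|\varphi_m\|,\|\theta\|,\|\varphi\wedge\theta\|)$ has an entropy $H$. Let $F=\{z:z_i=\alpha_i\text{ for }i\le m\}$, and suppose that $H(F)>-\infty$. If every maximizer $z$ of $H$ on $F$ has $z_{m+1}>0$ and $z_{m+2}/z_{m+1}=\rho$, then $\Pr_\infty(\varphi(\bar c)\mid KB)=\rho$.*

**Proof:** Let $F_{\vec\tau}$ be the closed set of points allowed by the tolerances. At size $N$, the probability is the sum of $\|\varphi\wedge\theta\|$ divided by the sum of $\|\theta\|$, both over the worlds with $s(W)\in F_{\vec\tau}$.

The maximizers form a compact set. Choose an open neighborhood $O$ of it on which $z_{m+1}$ is bounded away from 0 and the ratio is within $\epsilon$ of $\rho$. For small $\vec\tau$, semicontinuity gives $H(F_{\vec\tau}\setminus O)<H(F)\le\liminf_N h_N(F_{\vec\tau})$. So all but a vanishing fraction of the worlds in the sums have $s(W)\in O$. Now let $\epsilon\to0$. ∎

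**Theorem 5.3:** *A nonempty vocabulary without constants has a computable entropy if and only if it contains no function symbol, or contains exactly one and that symbol is unary. If it contains a function symbol of arity at least 2, then some statistic has no entropy.*

**Proof:** See the appendix. ∎

The positive case allows arbitrary relations together with one function such as *Next-day*. Both negative cases arise already in the question of which statistics large worlds can attain. They therefore do not depend on how we normalized $h_N$. With Theorem 4.1, the failure can be seen directly in degrees of belief.

**Example 5.4:** Let $\mathcal K$ consist of the worlds in which a unary predicate $P$ holds everywhere if $\lfloor\log_4N\rfloor$ is even, and nowhere if it is odd. A default that robustly defines $\mathcal K$ is consistent at every size. At $N=2\cdot4^j$ it entails $\|P(x)\|\ge1-O(\tau)$ for even $j$, and $\|P(x)\|\le O(\tau)$ for odd $j$. So at every small fixed tolerance, the probability of $P(c)$ oscillates between nearly 1 and nearly 0. No ranking of statistics that ignores $N$ can predict it. ∎

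## 6 Problems

### 6.1 Auxiliary symbols

The formula of Theorem 4.1 is large, and its auxiliary symbols describe a proof rather than observable features of the domain. The theorem is about what defaults can express, and does not suggest that an agent should store its knowledge in this form. It also shows how strongly the power of a default depends on the vocabulary, which adds to the concerns about representation in [BGHK96].

### 6.2 Computational issues

An entropy counts worlds only to leading order. When its maximizers disagree about a query, lower-order terms decide the answer. Such ties are common when symbols have different arities. Thus Theorem 5.3 does not say that all degrees of belief are computable in the positive case.

For two or more unary functions we rule out a computable entropy, but we do not know whether a noncomputable one always exists. Our negative results also use equality, and we have not classified the equality-free fragment.

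## 7 Summary

With auxiliary function symbols, one quantifier-free default can robustly define any class in NP. It can also replace a first-order knowledge base without changing the degrees of belief in the original vocabulary. For statistics that can be estimated by sampling, the existence of a computable entropy depends only on the function symbols, and not on the arity of the predicates.

## A Proofs of results

### A.1 Results used

**Fagin's theorem** [Fag74]. A class of finite worlds is in NP if and only if it is definable in existential second-order logic. For a class in P, the usual proof quantifies a linear order and the tableau of a deterministic computation. Given the order, the tableau is unique and computable in polynomial time.

**The linearity test** [BLR93]. Let $F$ be a map between finite vector spaces over $\mathbb F_2$. If $F(x+y)\ne F(x)+F(y)$ for a fraction $\beta$ of pairs, then $F$ differs from some linear map on a fraction $O(\beta)$ of arguments. The implied constant is absolute.

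**Proofs of proximity** [Mie09]; see also [BGH+05]. Let $L$ be a set of pairs $(u,y)$ of binary strings, with $L\in\mathrm{NP}$. There is a verifier that is given $u$ and $|y|$, and has oracle access to $y$ and to a proof of polynomial length. It uses $O(\log(|u|+|y|))$ random bits, reads $O(1)$ oracle bits, and runs in time polynomial in $|u|+\log|y|$. If $(u,y)\in L$, some proof makes it accept with certainty. If it accepts with probability greater than $1/2$, then $y$ is within relative Hamming distance $1/10$ of some $y'$ with $(u,y')\in L$. In these constructions the proof is computable in polynomial time from $(u,y)$ and an NP witness. We use this last fact only for Theorem 4.3.

**Subgroup tests** [BCLV24, BCV24]. A subgroup test is a rational convex combination $\sum_l\mu_l\|\alpha_l\|$. Each $\alpha_l(x)$ is a Boolean combination of equations $w(x)=x$, where $w$ is a group word in letters $\sigma_1,\dots,\sigma_j$. Its *sofic value* is the supremum of this combination over all interpretations of the letters as permutations of a finite set. No algorithm, given a subgroup test and a rational $\epsilon>0$, approximates the sofic value to within $\epsilon$.

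We describe formulas as *tests*. A test receives some elements as parameters and draws a fixed number of independent uniform elements. It then takes a bounded number of steps, each of which applies a function symbol or branches on a predicate or an equality. The disjunction of its accepting branches is a quantifier-free formula, and we identify the test with that formula. Implied constants never depend on the size of a world.

### A.2 Computing with identities

In this subsection and the next, the domain is a finite vector space $V$ over $\mathbb F_2$, and tests may use its addition. Functions into $\mathbb F_2$ are represented by predicates.

A *system* is a finite set of identities. Its terms are built from variables and parameters ranging over $V$, the scalars 0 and 1, addition, multiplication by a scalar, and *unknowns*. Each unknown stands for a multilinear map $V^a\to V$ or $V^a\to\mathbb F_2$, with $a\ge0$. Given the parameters, a *solution* is a choice of multilinear maps that satisfies the identities for all values of the variables.

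A *table* for an unknown is an arbitrary function of the same type. Recall that a nonzero polynomial function of degree at most $d$ over $\mathbb F_2$ is nonzero on at least a fraction $2^{-d}$ of its arguments. Hence at most one multilinear map differs from a table on less than a fraction $2^{-a-1}$ of its arguments. If there is such a map, we call it the *correction* of the table.

**Lemma A.1:** *For each system there are a test and a constant $\gamma\in(0,1]$ such that the following hold for all $V$, all parameters, and all tables. If the tables are a solution, the test always accepts. If it rejects with probability less than $\gamma$, then all the tables have corrections, and the corrections are a solution.*

**Proof:** First test each table for additivity in each coordinate, at random arguments. We claim that a table $F$ that fails with probability $\beta$ is within $O(\beta)$ of a multilinear map.

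We use induction on $a$, the case $a=0$ being trivial. Correcting $F(x,\cdot)$ for each $x$ gives a table $F'$ that is within $O(\beta)$ of $F$ and is multilinear in its last $a-1$ arguments. It fails additivity in the first argument with probability $O(\beta)$. The map $F'(x+y,\cdot)+F'(x,\cdot)+F'(y,\cdot)$ is multilinear, so it is either zero or nonzero on at least a fraction $2^{1-a}$ of arguments. Thus $x\mapsto F'(x,\cdot)$, viewed as a map into the space of multilinear maps, fails the linearity test with probability $O(\beta)$. The claim follows.

Next test each identity at random values of its variables. Evaluate each application $F(v_1,\dots,v_a)$ as
$$\sum_{\omega\in\{0,1\}^a}F(\rho_1+\omega_1v_1,\dots,\rho_a+\omega_av_a),$$
with fresh random $\rho_i$. For a multilinear map this gives the exact value, so a solution always passes. Each tuple in the sum is uniform. So for any $\bar v$, the sum gives the value of the correction except with probability $O(\beta)$.

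Suppose that the whole test rejects with a small probability $\beta$. Then the corrections violate each identity with probability $O(\beta)$. Both sides of an identity are polynomial maps of bounded degree. For small enough $\beta$ they therefore agree everywhere. ∎

The following system $\Sigma_0$ provides coordinates. Its unknowns are a vector $e$, linear maps $S,T:V\to V$, a linear form $\lambda$, bilinear maps $x\cdot y$ and $P(x,y)$ into $V$, and a bilinear form $\langle x,y\rangle$. Its identities are
$$x\cdot x=x,\qquad S(x\cdot y)=Sx\cdot Sy,\qquad e\cdot Sy=0,\tag{1}$$
$$P(e,y)=y,\qquad P(x,y)=\lambda(y)\,x+P(Sx,Ty),\tag{2}$$
$$\langle e,y\rangle=\lambda(y),\qquad\langle Sx,y\rangle=\langle x,Ty\rangle.\tag{3}$$

**Lemma A.2:** *Let $\dim V=n\ge1$. In any solution of $\Sigma_0$, the vectors $e_t=S^te$, $0\le t<n$, form a basis, $S^n=0$, and $\langle e_t,y\rangle$ is the $t$th coordinate of $y$. Every ordered basis arises in this way.*

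**Proof:** By (1), $e_i\cdot e_j=S^i(e\cdot e_{j-i})=0$ whenever $i<j$. Since $V$ is finite, $e_i=e_j$ for some $i<j$, and then $e_i=e_i\cdot e_i=0$. Let $k$ be least with $e_k=0$. The vectors $e_0,\dots,e_{k-1}$ are independent, since applying a suitable power of $S$ to a dependence would give $e_{k-1}=0$.

Iterating (2) gives $y=\sum_{t<k}\lambda(T^ty)\,e_t$ for every $y$. Hence $k=n$ and $S^n=0$. By (3), $\langle e_t,y\rangle=\lambda(T^ty)$, which is the $t$th coordinate.

Conversely, given a basis, let $e=e_0$ and let $S$ and $T$ shift coordinates up and down. Let $\lambda(y)=y_0$, take the coordinatewise product and the usual inner product, and put $P(x,y)=\sum_ty_tS^tx$. ∎

**Lemma A.3:** *Let $G$ be a polynomial-time function that maps $k$ strings of a common length $n\ge1$ to a string of length $n$. There is a system $\Sigma_G\supseteq\Sigma_0$, with parameters $z_1,\dots,z_k,v$, such that a solution of $\Sigma_0$ on a space $V\neq\{0\}$ extends to a solution of $\Sigma_G$ if and only if $v=G(\bar z)$ in its coordinates.*

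**Proof:** A multilinear form is determined by its values on tuples of basis vectors, and these values are arbitrary. So we may identify $a$-linear forms with $a$-ary relations on $I=\{0,\dots,n-1\}$. The forms $\langle x,y\rangle$ and $\langle Sx,y\rangle$ are equality and successor. The forms $\langle x,z_i\rangle$ and $\langle x,v\rangle$ are the parameters, viewed as unary relations.

By Fagin's theorem, the condition $v=G(\bar z)$ is expressed by an existential second-order sentence about these relations. Introduce an unknown form for each quantified relation. We show that each first-order operation on relations can be enforced by identities that have a unique solution.

Permuting arguments is immediate. A conjunction in disjoint variables is the product $R(\bar x)R'(\bar y)$.

To identify two arguments of $R$, introduce an unknown $M$ with
$$M(e,x,y,\bar w)=R(x,y,\bar w),\qquad M(Su,x,y,\bar w)=M(u,Sx,Sy,\bar w).$$
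These force $M(e_t,x,y,\bar w)=R(S^tx,S^ty,\bar w)$. This is indeed a solution: at $u=e_{n-1}$ both sides of the second identity vanish, because $S^n=0$. The form $M(u,e,e,\bar w)$ is the required diagonal of $R$.

The diagonal of equality is the full unary relation. Multiplying by it adds a dummy argument, and adding a full relation gives negation. We now have all Boolean combinations.

To quantify the first argument of $R$, introduce an unknown $B$. Use the Boolean operations to require that $B$ be the disjunction of the relations $R(u,\bar w)$ and $B(Su,\bar w)$. Since $Se_{n-1}=0$, downward induction shows that $B$ holds at $(t,\bar w)$ exactly when $R$ holds at some $(t',\bar w)$ with $t'\ge t$. Thus $B(e,\bar w)$ is the existential projection of $R$.

Apply these constructions to the subformulas of the first-order part of the sentence, and require the resulting scalar to be 1. ∎

### A.3 Testing facts about a world

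Fix a class $\mathcal K$ in NP. A *name* is an element of $V\times\{0,1\}$. A *world over $V$* is a $\Phi$-world whose domain $X$ is a set of names. A *claim* is a statement of one of the forms
$$p\in X,\qquad p\notin X,\qquad R(\bar p),\qquad\neg R(\bar p),\qquad g(\bar p)=p',$$
where $R,g\in\Phi$ and the arguments are names. The last three include the assertion that their names lie in $X$. A claim is specified by a tuple of vectors and by one of finitely many *kinds*, which records its form, its symbol, and the extra bits of its names.

**Proposition A.4:** *There are a finite vocabulary, a constant $\gamma>0$, and a test for each kind of claim, taking the vectors of the claim as parameters, with the following properties.*

*(a) If $V\ne\{0\}$ and $W\in\mathcal K$ is a world over $V$, then in some expansion of $(V,+)$ every claim true in $W$ is accepted with certainty.*

*(b) Consider any expansion of $(V,+)$ in which some claim is rejected with probability less than $\gamma$. Then there is one world $W^*\in\mathcal K$ over $V$ in which all such claims are true.*

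**Proof:** For a constant $b$, the worlds over $\mathbb F_2^n$ can be written as strings of length $2^{bn}$. Encode these by a Reed–Solomon code over the field of order $2^{bn+1}$, concatenated with the Hadamard code. The resulting codewords $E(W)$ have length $2^{2bn+2}$ and are at relative distance at least $1/4$ from each other. The set
$$L=\{((1^n,\kappa),E(W)):\ W\in\mathcal K\text{ is a world over }\mathbb F_2^n\text{ in which the claim }\kappa\text{ is true}\}$$
is in NP. Its verifier uses $O(n)$ random bits and time polynomial in $n$. We make the verifier nonadaptive by listing the constantly many bits that it might read.

Use one oracle to hold a single purported codeword $y$ and a separate proof for each claim. For a constant $k$, both random strings and addresses in this oracle can be written as $k$-tuples of vectors. Consider a claim of a fixed kind, with vectors $\bar p$, and a random string $\bar r$. The components of the queried addresses and the entries of the verifier's decision table are given by finitely many polynomial-time functions $G_j(\bar p,\bar r)$. Here a bit is represented by a zero or nonzero vector.

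The vocabulary contains a $k$-ary predicate $\Pi$ for the oracle, a function symbol $g_j$ for each $G_j$, and one set of tables for the unknowns of $\Sigma_0$, shared by all kinds. It also contains tables for the remaining unknowns of each $\Sigma_{G_j}$, which take $(\bar p,\bar r)$ as extra arguments.

The test checks that $e\ne0$ and draws $\bar r$. For each $j$ it runs the test of Lemma A.1 for $\Sigma_{G_j}$, with parameters $\bar p,\bar r,g_j(\bar p,\bar r)$. It then reads $\Pi$ at the addresses supplied by the $g_j$, and applies the decision table that they supply. Part (a) follows from Lemmas A.1–A.3.

For (b), let $\gamma_1$ be the least of the constants from Lemma A.1, and put $\gamma=\gamma_1/4$. Suppose that $\kappa$ is rejected with probability less than $\gamma$. Then $V\ne\{0\}$. For more than $3/4$ of the strings $\bar r$, the conditional probability of rejection is less than $\gamma_1$.

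It follows that the corrections of the shared tables solve $\Sigma_0$. They determine coordinates on $V$, and hence a string $y$ stored in $\Pi$. Neither depends on $\kappa$ or $\bar r$. For each of these strings $\bar r$, Lemma A.3 shows that all the values $g_j(\bar p,\bar r)$ are correct, so the actual verifier accepts.

Therefore $y$ is within $1/10$ of $E(W^*)$ for some $W^*\in\mathcal K$ in which $\kappa$ is true. At most one codeword is this close to $y$, so $W^*$ does not depend on $\kappa$. ∎

### A.4 Removing the built-in addition

Let $\oplus$ be any binary operation on a finite nonempty set $A$. Let $\chi(a;x,y)$ be the formula
$$a\oplus(x\oplus y)=(a\oplus x)\oplus y\ \ \wedge\ \ a\oplus(a\oplus x)=x\ \ \wedge\ \ (a\oplus x)\oplus x=a.$$
Let $\mathrm{err}(a)$ be the probability over $x,y$ that it fails, and let $\tau$ be the average of $\mathrm{err}(a)$. Put $\eta=10^{-3}$, and call $a$ *good* if $\mathrm{err}(a)\le\eta$. All but a fraction $\tau/\eta$ of the elements are good.

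**Lemma A.5:** *If $\tau$ is below an absolute constant, there are a vector space $V$ over $\mathbb F_2$ with $|V|\le(1+O(\tau))|A|$ and an injection $\iota$ of the good elements into $V$ with the following property. If $a,b,c$ are good and $\Pr_x[c\oplus x\ne a\oplus(b\oplus x)]\le\eta$, then $\iota c=\iota a+\iota b$.*

**Proof:** Let $d$ be the normalized Hamming distance between permutations of $A$. It is invariant under left and right multiplication. Define $\pi_a(x)=a\oplus x$ if $a\oplus(a\oplus x)=x$, and $\pi_a(x)=x$ otherwise. Then $\pi_a^2=1$, and $\pi_a(x)\ne a\oplus x$ with probability at most $\mathrm{err}(a)$.

For a permutation $g$, put $\Delta(g)=\mathbb E_x\,d(g\pi_x,\pi_{gx})$. We have
$$\Delta(gh)\le\Delta(g)+\Delta(h),\qquad\Delta(g^{-1})=\Delta(g),\qquad\Delta(g)\ge d(g,1)\,(1-d(g,1)).$$
The first two follow from invariance and the triangle inequality. The third follows by restricting the average to the fixed points of $g$.

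We also have $\Delta(\pi_a)\le3\,\mathrm{err}(a)+2\tau$. To see this, replace each of the four permutations in the equation $\pi_a\pi_xy=\pi_{\pi_ax}y$ by $\oplus$. Since $\pi_xy$ and $\pi_ax$ are uniform, the replacements cost at most $2\,\mathrm{err}(a)+2\tau$. What remains is the first conjunct of $\chi$.

Let $\Gamma=\{g:\Delta(g)\le0.02\}$. By the displayed inequalities, two members of $\Gamma$ are at distance at most $0.05$ or at least $0.95$. So being within $0.05$ is an equivalence relation on $\Gamma$. Let $V$ be the set of classes.

Every class has a member with $\Delta\le20\tau$. Indeed, let $g\in\Gamma$. The permutation $\pi_{gx}\pi_x$ is within $0.05$ of $g$ for at least $3/5$ of the $x$. The average of $\Delta(\pi_{gx}\pi_x)$ is at most $10\tau$, so this quantity is at most $20\tau$ for at least half of the $x$. Some $x$ has both properties.

Assume $20\tau\le0.01$. Define $[g][h]=[gh]$, using representatives with $\Delta\le0.01$. Changing the representatives moves the product by at most $0.1$, and hence does not change its class. The two bracketings of a triple product likewise have representatives within $0.1$ of each other. The identity is $[1]$, and $[g^{-1}]$ is inverse to $[g]$. So $V$ is a group.

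Take a representative $g$ with $\Delta(g)\le20\tau$. At least $(1-400\tau)|A|$ pairs $(x,y)$ have $\pi_y\pi_x$ within $0.05$ of $g$, as we see by taking $y=gx$. These sets of pairs are disjoint for different classes. Hence $|V|\le|A|/(1-400\tau)$.

For good $a$ we have $\Delta(\pi_a)\le4\eta$, and we put $\iota a=[\pi_a]$. Suppose that $\iota a=\iota b$. Then some $x$ satisfies $a\oplus x=b\oplus x$, $(a\oplus x)\oplus x=a$, and $(b\oplus x)\oplus x=b$. So $a=b$. For $a,b,c$ as in the statement, $d(\pi_c,\pi_a\pi_b)\le4\eta$, so $\iota c=(\iota a)(\iota b)$.

Finally, for small $\tau$ the image of $\iota$ contains more than $3/4$ of $V$, and its elements satisfy $v^2=1$. If $v^2=1$, then more than half of the $w\in V$ have $w^2=(vw)^2=1$, and these commute with $v$. So $v$ is central. The solutions of $v^2=1$ therefore form an abelian subgroup, which must be all of $V$. Thus $V$ is a vector space over $\mathbb F_2$. ∎

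Suppose that $A$ also carries interpretations of other symbols. Transport them to $V$ along $\iota$ wherever the arguments and the value are good, and complete them arbitrarily.

Let $\theta(\bar p;\bar r)$ be a test for expansions of vector spaces, with parameters $\bar p$ and random elements $\bar r$. Form $\theta^\sharp$ as follows. Replace $+$ by $\oplus$ and draw two more elements $x,y$. Require also $\chi(t;x,y)$ for every subterm $t$ of $\theta$, including all variables and parameters. Require $(t\oplus t')\oplus x=t\oplus(t'\oplus x)$ for every subterm $t\oplus t'$.

**Lemma A.6:** *In the setting of Lemma A.5, suppose that $\theta^\sharp$ rejects the parameters $\bar p$ with probability $\beta<\eta$ on $A$. Then the entries of $\bar p$ are good, and $\theta$ rejects $\iota\bar p$ with probability $O(\beta+\tau)$ on $V$.*

**Proof:** For all but a fraction $\beta/\eta$ of the tuples $\bar r\in A^k$, the probability of rejection over $x,y$ is at most $\eta$. For such an $\bar r$, every subterm has a good value, and $\iota$ respects every sum that occurs. By induction on terms and injectivity of $\iota$, the formula $\theta(\iota\bar p;\iota\bar r)$ holds in $V$. These tuples $\iota\bar r$ form at least a fraction $(1-\beta/\eta)(|A|/|V|)^k$ of $V^k$. ∎

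### A.5 The theorems on defaults

**Theorem 4.1:** *A class of finite worlds is robustly definable if and only if it is in NP.*

**Proof:** Suppose that $\psi$ robustly defines $\mathcal K$. Taking $\tau=0$, a world lies in $\mathcal K$ exactly when it has an expansion with $\|\psi\|=1$. This is an NP condition.

Conversely, let $\mathcal K$ be in NP. Add to $\Phi$ a unary predicate $A$, a binary function $\oplus$, the symbols of Proposition A.4, and unary functions $u,u'$. Put
$$\mathrm{name}(t)=\begin{cases}(u(t),0)&\text{if }A(t),\\(u(t),1)&\text{otherwise,}\end{cases}\qquad\mathrm{dec}(p,0)=p,\qquad\mathrm{dec}(p,1)=u'(p).$$

To run a test *inside $A$* is to accept if one of its random elements lies outside $A$, and otherwise to require both that the test accepts and that all its subterms lie in $A$. Parameters count here as single subterms. To *test a claim* is to run $\theta^\sharp$ inside $A$, where $\theta$ is the test of Proposition A.4. To *check* a term $t$ is to require $A(u(t))$ and $\mathrm{dec}(\mathrm{name}(t))=t$, and to test the claim $\mathrm{name}(t)\in X$.

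The formula $\psi$ does all of the following.

1. It checks a random element $x$.
2. It runs $\chi(a;x,y)$ inside $A$, for random $a,x,y$.
3. For each predicate $R\in\Phi$ and random $\bar x$, it tests the claim $R(\mathrm{name}(\bar x))$ if $R(\bar x)$ holds, and the claim $\neg R(\mathrm{name}(\bar x))$ otherwise.
4. For each function $g\in\Phi$ and random $\bar x$, it checks $g(\bar x)$ and tests the claim $g(\mathrm{name}(\bar x))=\mathrm{name}(g(\bar x))$.
5. For random $p$ and each $i\in\{0,1\}$, if $A(p)$ and $\mathrm{name}(\mathrm{dec}(p,i))\ne(p,i)$, it tests the claim $(p,i)\notin X$.

*Completeness.* Let $W\in\mathcal K$ have a domain $D$ of size $N\ge2$. Choose $A\subseteq D$ of size $2^n$, where $N/2<2^n\le N$, and make $(A,\oplus)$ a vector space. Let $u$ be the identity on $A$ and an injection of $D\setminus A$ into $A$. Let $u'$ invert this injection. Then $\mathrm{name}$ copies $W$ to a world over $A$. With the tables of Proposition A.4(a), every claim tested is true, and $\psi$ always holds.

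*Soundness.* Suppose that $\|\psi\|\ge1-\tau$ in a world with domain $D$ of size $N$, where $\tau$ is small. By item 1, $\mathrm{name}$ maps at least $(1-\tau)N$ elements injectively into $A\times\{0,1\}$. So $|A|\ge N/3$. Conditioning a bounded number of random elements to lie in $A$ therefore increases a probability by only a constant factor.

Wherever $\oplus$ or a function of Proposition A.4 maps arguments in $A$ to a value outside $A$, replace that value by an element of $A$. No accepting run becomes rejecting. So we may assume that $A$ is closed under these functions. By item 2, Lemma A.5 applies with average error $O(\tau)$, and gives $V$ and $\iota$.

Call a claim *upheld* if its parameters lie in $A$ and $\theta^\sharp$ rejects them with probability less than a small constant $\gamma'$. Choose $\gamma'$ and $\tau_0$ so that, by Lemma A.6, the image under $\iota$ of an upheld claim is rejected on $V$ with probability less than $\gamma$.

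Let $D_0$ consist of the elements $x$ such that $\mathrm{dec}(\mathrm{name}(x))=x$ and the claim $\mathrm{name}(x)\in X$ is upheld. By item 1 and Markov's inequality, $|D\setminus D_0|=O(\tau)N$. In particular, some claim is upheld. Proposition A.4(b) gives a world $W^*\in\mathcal K$, with domain $X$, in which the images of all upheld claims are true.

Applying $\mathrm{name}$ and then $\iota$ defines an injection $\nu:D_0\to X$. By items 3 and 4 and Markov's inequality, $\nu$ preserves each symbol of arity $a$ at all but $O(\tau)N^a$ tuples.

It remains to bound $X\setminus\nu(D_0)$. Only $O(\tau)N$ vectors lie outside the image of $\iota$, so consider the elements $(\iota p,i)$ of $X$. The claim $(p,i)\notin X$ is not upheld for any of them. By item 5, all but $O(\tau)N$ of them therefore have $(p,i)=\mathrm{name}(x)$ for some $x\in D$. Distinct pairs give distinct elements $x$, and all but $O(\tau)N$ of these lie in $D_0$. Hence $|X\setminus\nu(D_0)|=O(\tau)N$, and the reduct is $O(\tau)$-close to $W^*$.

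*One-element worlds.* In these worlds $\psi$ fails, because the tests require $e\ne0$. Let $\psi_1(x')$ be a quantifier-free formula that defines $\mathcal K$ among one-element worlds. Add the disjunct $x'=y'\wedge\psi_1(x')$, in fresh variables. This treats one-element worlds correctly, and in larger worlds it at most halves the probability of failure. ∎

**Theorem 4.3:** *Every first-order $KB_0$ has a robust definition $\psi$ such that replacing $KB_0$ by $\|\psi\|\approx_1 1$, in an eventually consistent knowledge base over $\Phi$, preserves the degrees of belief of all sentences over $\Phi$.*

**Proof:** The class $\mathcal K$ of finite models of $KB_0$ is in P. Let $\psi_0$ be the robust definition just constructed. Given $W\in\mathcal K$ and a linear order $<$, the expansion in the completeness proof can be computed in polynomial time. Indeed, all its tables have polynomial size, the witnesses in Lemma A.3 are tableaux, and the proofs of proximity are efficiently computable. Fix an algorithm that does this.

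The ordered worlds expanded by this algorithm form a class in P. By Fagin's construction, using the given order, there is a first-order sentence over a larger vocabulary such that each of them has exactly one expansion satisfying it, and no other world has any.

Now eliminate quantifiers, starting with the innermost. Replace $\exists y\,\alpha(\bar x,y)$ by $\alpha(\bar x,f(\bar x))$ for a new symbol $f$, and add the universal axioms
$$\alpha(\bar x,y)\Rightarrow\alpha(\bar x,f(\bar x))\wedge f(\bar x)\le y,\qquad\neg\alpha(\bar x,f(\bar x))\Rightarrow f(\bar x)\le y.$$
These determine $f$ uniquely. Conjoining $\psi_0$, we obtain a quantifier-free $\psi_2(\bar x)$ in $k$ variables. Each member of $\mathcal K$ of size $N$ has exactly $N!$ expansions with $\|\psi_2\|=1$, and other worlds have none.

Let $\ell$ exceed the arity of every symbol used so far. Let $Q$ be a new predicate of arity $k+\ell$, and put $\psi=\psi_2(\bar x)\wedge Q(\bar x,\bar y)$. This still robustly defines $\mathcal K$. We show that, in almost all worlds, only $Q$ is responsible for the permitted exceptions.

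Fix $\tau_1\le1/4$, and put $M=N^{k+\ell}$ and $B=\lfloor\tau_1M\rfloor$. Suppose that $\psi_2$ fails on $j$ of the $M$ tuples $(\bar x,\bar y)$. The number of interpretations of $Q$ that satisfy the default is
$$Z(j)=2^j\sum_{i\le B-j}\binom{M-j}{i}.$$
For $1\le i\le B-j$ we have $\binom{M-j-1}{i-1}=\frac{i}{M-j}\binom{M-j}{i}\le\tau_1\binom{M-j}{i}$. Hence $Z(j+1)\le Z(j)/2$.

Now $j$ is either 0 or at least $N^\ell$. The symbols other than $Q$ have $2^{O(N^{\ell-1}\log N)}$ interpretations. So the models of the default with $j>0$ number $o(Z(0))$ in all. Each member of $\mathcal K$ has exactly $N!\,Z(0)$ expansions with $j=0$ that satisfy the default.

Therefore, when $KB_0\wedge KB'$ has a model of size $N$, the two conditional probabilities differ by $o(1)$. For every small $\vec\tau$, they have the same lim inf and the same lim sup. ∎

### A.6 The theorem on entropy

From now on $n$, like $N$, is a domain size, and $[n]=\{1,\dots,n\}$. We first replace a unary function by one that consists of bounded pieces.

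**Lemma A.7:** *From $k$, $d$, and a rational $\delta>0$ one can compute $q$ such that, for all $n\ge q$ and $f:[n]\to[n]$, there are a set $D$ and maps $f':D\to D$ and $\pi:D\to[n]$ with the following properties.*

*(a) Each of $D\setminus[n]$ and $[n]\setminus D$ has at most $\delta n$ elements, and $\pi$ is the identity on $D\cap[n]$.*

*(b) There is a core $C\subseteq D\cap[n]$, closed under $f'$, with $|C|\le q$. The connected components of the graph of $f'$ on $D\setminus C$, called blocks, have size at most $q$.*

*(c) For all but $\delta n^k$ tuples $\bar x\in[n]^k$, the entries lie in $D$, and $\pi$ is injective on $\{f'^j(x_i):i\le k,\ j\le d\}$ and maps $f'^j(x_i)$ to $f^j(x_i)$.*

*(d) All but $\delta n$ blocks are subsets of $[n]$ on which $f'=f$ and which are closed under $f$-preimages.*

**Proof:** Choose an integer $L$ large in terms of $k,d,\delta$, and then $K$ large in terms of these and $L$. The bounds below make these choices effective. We assume $n\ge K^2$.

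Each component of the graph of $f$ has one cycle. If the cycle is longer than $L$, choose a random point on it as the *base* and mark that point. Otherwise let the whole cycle be the base. Choose a random residue modulo $L$. Mark every point whose distance to the base, along $f$, is positive and has that residue.

Each point is marked with probability at most $2/L$. So we can fix a choice for which at most $2(d+1)n/L$ points $x$ have a marked point among $x,f(x),\dots,f^d(x)$. In particular, at most this many points are marked. Let $\tilde f$ fix the marked points and agree with $f$ elsewhere. Every forward orbit $O(x)$ of $\tilde f$ has at most $2L$ points.

Put $w(v)=|\{x:v\in O(x)\}|$. This weight is nondecreasing along $\tilde f$, and its sum is at most $2Ln$. Let
$$C=\{v:w(v)>n/K\},\qquad B=\{v:K<w(v)\le n/K\},$$
and call the remaining points *light*. Then $|C|\le2LK$ and $|B|\le2Ln/K$. A component of the graph of $\tilde f$ on the light points contains a point that lies in the orbits of all its members. So it has at most $K$ points. It has at most one outgoing edge.

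For each $v\in B$, collect the light components whose outgoing edge leads to $v$ into groups of at most $2K$ points, all but one of which have at least $K$ points. There are at most $(1+2L)n/K$ groups altogether. Give each group its own copy of $O(v)\setminus C$, and redirect its outgoing edges to the copy of $v$. Then delete $B$.

This defines $D$ and $f'$. Let $\pi$ send each copy to its original. It is a homomorphism from $(D,f')$ to $([n],\tilde f)$, and is injective on the union of $C$ with any one block. There are at most $2L(1+2L)n/K$ new points, and blocks have at most $2K+2L$ points. This gives (a) and (b).

The orbits of two random points meet outside $C$ with probability at most $\sum_{v\notin C}(w(v)/n)^2\le2L/K$. Together with the bounds on $B$ and on the marked points, this gives (c). For (d), discard the blocks made from groups, and those that contain a marked point or the $f$-image of one. ∎

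The next lemma transfers a family of worlds from any large size to any other. Its conditioning step is the familiar information-theoretic way of removing correlations, as in [RT12].

**Lemma A.8:** *Let $\Phi$ be nonempty and consist of predicates and at most one unary function. From $s$ and a rational $\epsilon>0$ one can compute $n_0$ such that $h_N(U^\epsilon)\ge h_n(U)-\epsilon$ for all $U$ and all $n,N\ge n_0$.*

**Proof:** Let $r$ be the largest arity of a symbol. We may assume that every formula in $s$ has exactly $k\ge r$ variables, and has terms of depth at most $d$. Fix a small $\delta$, and take $q$ from Lemma A.7. Constants in $O(\delta)$ depend only on $\Phi$ and $s$. Terms $o(1)$ tend to 0 with $1/\min(n,N)$, uniformly in $U$, at a rate computable from $s,\epsilon,\delta$.

We may assume that $h_n(U)>-\infty$. By the pigeonhole principle, we may also assume that $U$ lies in a cube of side $\epsilon/2$, at a cost of $o(1)$ in $h_n(U)$.

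*Case 1: $r\ge2$, or there is no function symbol.* Here $\log|\mathcal W_n(\Phi)|$ is asymptotic to a positive constant times $n^r$.

If there is a function symbol, keep only the worlds with $s(W)\in U$ that interpret it by its most frequent interpretation $f$. This costs a factor of at most $n^n=2^{o(n^r)}$. Apply Lemma A.7, and pull the predicates back to $D$ along $\pi$. Statistics change by $O(\delta)$, and at most $2^{O(\delta)n^r}$ worlds have the same pullback. If there is no function symbol, take $D=[n]$, an empty core, and singleton blocks.

Let $\mathcal F$ be the resulting family of worlds on $D$, and let $W$ be uniform in $\mathcal F$. Let $b$ be the number of blocks.

The *support* of an atomic fact $R(\bar v)$ is the set of blocks that $\bar v$ meets. For a set $e$ of $r$ blocks, let $W_e$ list the truth values of the facts with support $e$. It has a bounded number of bits. For a set $T$ of blocks, let $Y_T$ list the truth values of all facts whose support meets $T$ or has fewer than $r$ members.

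Write $\mathsf H$ for Shannon entropy. Let $a_t$ be the average of $\mathsf H(W_e\mid Y_T)$ over disjoint sets $e,T$ with $|e|=r$ and $|T|=t$. This sequence is bounded and nonincreasing. So some $t$ below a computable bound satisfies $a_t-a_{t+k}\le(\delta/q^k)^2$.

Let $I$ be a set of $k$ blocks disjoint from $T$. If $e$ is an $r$-subset of $I$, every other $r$-subset of $I$ meets $I\setminus e$. The chain rule therefore gives
$$\sum_{e\subseteq I}\mathsf H(W_e\mid Y_T)-\mathsf H\big((W_e)_{e\subseteq I}\mid Y_T\big)\le\sum_{e\subseteq I}\Big(\mathsf H(W_e\mid Y_T)-\mathsf H(W_e\mid Y_{T\cup(I\setminus e)})\Big).$$
The average of the right side over $T$ and $I$ is at most $2^k(\delta/q^k)^2$. The left side is the expected relative entropy between the conditional joint law of $(W_e)_{e\subseteq I}$ and the product of its marginals. By Pinsker's inequality, we can fix $T$ so that the total variation distance between these two laws is $O(\delta/q^k)$, on average over $I$ and $Y_T$.

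The variable $Y_T$ takes $2^{o(n^r)}$ values. So with probability at least $3/4$, its value is shared by at least $|\mathcal F|2^{-o(n^r)}$ worlds. By Markov's inequality, we can fix such a value $y$ for which the distance, averaged over $I$, is still $O(\delta/q^k)$.

Let $\mu$ be the distribution on worlds over $D$ that agrees with $y$ and makes the $W_e$ independent, each with its conditional law given $Y_T=y$. By subadditivity,
$$\sum_e\mathsf H_\mu(W_e)\ge\log|\mathcal F|-o(n^r).\tag{4}$$
With probability $1-o(1)$, a random $k$-tuple of points lies in $k$ distinct blocks outside $T$. The law of this set of blocks has density $O(q^k)$ with respect to the uniform law. The truth of a formula at the tuple depends only on facts supported in these blocks. Hence $\mathbb E_\mu s$ is within $O(\delta)+o(1)$ of $\mathbb E[s(W)\mid Y_T=y]$, and therefore of the cube that contains $U$.

We now change the size. Let $\sigma$ be the mean size of a block, and put $M=\lfloor(1-\delta)N/\sigma\rfloor$. Draw $M$ blocks independently and uniformly, and attach disjoint copies of them to the core. A fact supported on fewer than $r$ copies with distinct originals gets the truth value of its original. On each set of $r$ copies with distinct originals $e$, draw the facts independently from the law of $W_e$ under $\mu$. All other facts are false.

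Consider the size of this world, the number of tuples that satisfy each formula, and the entropy of the world conditional on the choice of originals. Each is a sum of bounded terms indexed by sets of at most $1$, $k$, or $r$ copies, respectively. Terms with disjoint index sets are independent. Any $k$ given copies have distinct originals with probability $1-o(1)$, and in that case they are distributed like $k$ random blocks under $\mu$.

By Chebyshev's inequality, with probability $1-o(1)$ the size is $(1-\delta+o(1))N$, the statistics are $\mathbb E_\mu s+o(1)$, and the conditional entropy is at least
$$(M/b)^r\sum_e\mathsf H_\mu(W_e)-o(N^r).\tag{5}$$
Fix originals for which the size and entropy are as stated, and for which the statistics are within $\delta$ of $\mathbb E_\mu s$ with conditional probability at least $1-\delta$. There are $2^{O(N^r)}$ outcomes in all. So the logarithm of the number of outcomes with these statistics is at least (5) minus $O(\delta)N^r+1$.

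Pad each outcome to size $N$ with $O(\delta)N$ fixed points that satisfy no predicates. Since $M/b\ge(1-O(\delta))N/n$, (4) and (5) give $h_N(U^\epsilon)\ge h_n(U)-O(\delta)-o(1)$, provided that $\delta$ is small in terms of $\epsilon$.

*Case 2: $r=1$ and there is a function symbol.* Here $\log|\mathcal W_n(\Phi)|\sim n\log n$. There are only $2^{O(n)}$ isomorphism types of worlds, since each component is a cycle of colored rooted trees. So some $W$ with $s(W)\in U$ satisfies
$$h_n(U)\le1-\frac{\log|\mathrm{Aut}\,W|}{n\log n}+o(1).$$

Apply Lemma A.7 to the function of $W$, and let $b$ be the number of blocks. The blocks described in part (d) have boundedly many isomorphism types over the core. Any permutation of such blocks of the same type gives an automorphism of $W$. Hence $\log|\mathrm{Aut}\,W|\ge(b/n-\delta-o(1))\,n\log n$, and $h_n(U)\le1-b/n+\delta+o(1)$.

Pull $W$ back to $D$, and resample and pad as in Case 1, with $\mu$ concentrated on this one world. We obtain a world $W'$ of size $N$ with $s(W')\in U^\epsilon$. It has $b'\le(b/n+O(\delta))N$ blocks, counting the padding.

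An automorphism that fixes the core pointwise permutes the blocks. Thus $|\mathrm{Aut}\,W'|\le N^q\,b'!\,(q!)^{b'}$. Counting the $N!/|\mathrm{Aut}\,W'|$ copies of $W'$ gives $h_N(U^\epsilon)\ge1-b/n-O(\delta)-o(1)$.

In both cases, choosing $\delta$ small and then $n_0$ large proves the lemma. ∎

**Theorem 5.3:** *A nonempty vocabulary without constants has a computable entropy if and only if it contains no function symbol, or contains exactly one and that symbol is unary. If it contains a function symbol of arity at least 2, then some statistic has no entropy.*

**Proof:** *No function symbol, or a single unary one.* Define
$$H(z)=\inf_{\epsilon>0}\ \limsup_N\ h_N(\{z\}^\epsilon).$$
This function is upper semicontinuous. Covering a closed set by finitely many small balls gives the upper bound in Definition 5.1. If $\{z\}^{2\epsilon}\subseteq U$, then Lemma A.8 gives
$$\liminf_Nh_N(U)\ge\limsup_nh_n(\{z\}^\epsilon)-\epsilon\ge H(z)-\epsilon.$$
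This proves the lower bound, so $H$ is an entropy.

Given $F$ and $\epsilon$, compute $n_0$ for the accuracy $\epsilon/4$. Applying Lemma A.8 once with $N=n_0$ and once with $n=n_0$ gives
$$H(F)-\epsilon/4\le h_{n_0}(F^{\epsilon/2})\le H(F^\epsilon)+\epsilon/4.$$
The middle term can be computed to any precision by listing the worlds of size $n_0$.

*A function $g$ of arity at least 2.* Put $x\oplus y=g(x,y,\dots,y)$, and consider the statistic $\|\chi(a;x,y)\|$. It takes the value 1 in some world of each size $2^j$. An entropy would therefore have $H(1)\ge0$. For each $\tau>0$, there would then be worlds of all large sizes with $\|\chi\|>1-\tau$. By Lemma A.5, for small $\tau$ the size of such a world is within a factor $1+O(\tau)$ of a power of 2. This fails for the sizes $3\cdot2^j$.

*Two unary functions $f,g$.* Suppose that $\Phi$ has a computable entropy. We show how to approximate the sofic value $v$ of a subgroup test $\sum_l\mu_l\|\alpha_l\|$ in letters $\sigma_1,\dots,\sigma_j$.

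Put $\kappa=2j+1$ and $\sigma_{j+i}=\sigma_i^{-1}$. Let $t_i(x)$ be the term $f^{\kappa-i}(g(f^i(x)))$, for $1\le i\le2j$. Let $\alpha_l'$ be the result of replacing each $\sigma_i$ by $t_i$ in $\alpha_l$. Define
$$M(x):\ \ g(x)=f(x),\qquad\quad B(x):\ \ M(x)\wedge\neg\bigwedge_{i\le j}\big(M(t_i(x))\wedge t_{j+i}(t_i(x))=x\big).$$
Let $s$ list $\|M\|$, $\|B\|$, and the statistics $\|M\wedge\alpha'_l\|$. Let $\ell$ be the total length of the words in the subgroup test, and consider the following Lipschitz function of $s$:
$$\Lambda=\kappa\sum_l\mu_l\|M\wedge\alpha_l'\|-\kappa\ell\,\|B\|-\kappa\,\Big|\,\|M\|-\frac1\kappa\Big|.$$

In every world, $\Lambda\le v$. Indeed, for $i\le j$ the term $t_i$ maps $M\setminus B$ injectively into $M$. Extend this injection to a permutation $\sigma_i$ of $M$. Then $\sigma_i$ and $\sigma_i^{-1}$ differ from $t_i$ and $t_{j+i}$, respectively, on at most $|B|$ points of $M$. It follows that $\sum_l\mu_l\|M\wedge\alpha_l'\|\le v\|M\|+\ell\|B\|$, which gives the bound.

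Conversely, take any permutations $\sigma_i$ of a finite set $X$. On $X\times\mathbb Z/\kappa$ define
$$f(x,i)=(x,i+1),\qquad g(x,0)=(x,1),\qquad g(x,i)=(\sigma_ix,i)\ \text{ for }i\ne0.$$
In this world, $\Lambda$ equals the value of the subgroup test on these permutations. Disjoint unions of copies of the world have the same statistics $z$, so $H(z)\ge0$.

Let $Z=\{z:H(z)>-\infty\}$. Every point of $Z$ is a limit of statistics of worlds. The last two paragraphs therefore show that $v$ is the supremum of $\Lambda$ on $Z$.

Now run the algorithm of Definition 5.1 on each box of a grid of mesh $\epsilon$. It returns a finite value for every box that meets $Z$, and only for boxes within $\epsilon$ of $Z$. Maximizing $\Lambda$ over the centers of these boxes approximates $v$ to within a computable multiple of $\epsilon$. This contradicts the theorem on subgroup tests. ∎

## References

[ABS+25] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan, and S. V. Willumsgaard. Ideals, Macaulay bases, and PCPs. arXiv:2511.03703, 2025.

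[AD19] A. Atserias and A. Dawar. Definable inapproximability: new challenges for Duplicator. *Journal of Logic and Computation*, 29, 2019.

[ALM+98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45:501–555, 1998.

[ARW26] J. Alvarado, J. Ramon, and Y. Wang. Constrained multi-relational graphons with maximum entropy. arXiv:2607.22383, 2026.

[AS98] S. Arora and S. Safra. Probabilistic checking of proofs: a new characterization of NP. *Journal of the ACM*, 45:70–122, 1998.

[Aus19] T. Austin. The structure of low-complexity Gibbs measures on product spaces. *Annals of Probability*, 47, 2019.

[BCLV24] L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: subgroup tests. arXiv:2408.00110, 2024.

[BCV24] L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: undecidability. arXiv:2501.00173, 2024.

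[BGH+05] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Short PCPs verifiable in polylogarithmic time. In *Proc. 20th IEEE Conference on Computational Complexity*, pages 120–134, 2005.

[BGH+06] E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM Journal on Computing*, 36, 2006.

[BGHK96] F. Bacchus, A. J. Grove, J. Y. Halpern, and D. Koller. From statistical knowledge bases to degrees of belief. *Artificial Intelligence*, 87:75–143, 1996.

[BLR93] M. Blum, M. Luby, and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47, 1993.

[CD16] S. Chatterjee and A. Dembo. Nonlinear large deviations. *Advances in Mathematics*, 299, 2016.

[CV11] S. Chatterjee and S. R. S. Varadhan. The large deviation principle for the Erdős–Rényi random graph. *European Journal of Combinatorics*, 32, 2011.

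[Fag74] R. Fagin. Generalized first-order spectra and polynomial-time recognizable sets. In *Complexity of Computation*, SIAM–AMS Proceedings 7, pages 43–73, 1974.

[GHK94] A. J. Grove, J. Y. Halpern, and D. Koller. Random worlds and maximum entropy. *Journal of Artificial Intelligence Research*, 2:33–88, 1994.

[GHK96] A. J. Grove, J. Y. Halpern, and D. Koller. Asymptotic conditional probabilities: the non-unary case. *Journal of Symbolic Logic*, 61, 1996.

[GL20] W. T. Gowers and J. Long. Partial associativity and rough approximate groups. *Geometric and Functional Analysis*, 30, 2020.

[KWDS18] O. Kuželka, Y. Wang, J. Davis, and S. Schockaert. Relational marginal problems: theory and estimation. In *Proc. AAAI*, 2018.

[LV13] L. Lovász and K. Vesztergombi. Non-deterministic graph property testing. *Combinatorics, Probability and Computing*, 22, 2013.

[Mie09] T. Mie. Short PCPPs verifiable in polylogarithmic time with O(1) queries. *Annals of Mathematics and Artificial Intelligence*, 56, 2009.

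[NO19] J. Nešetřil and P. Ossona de Mendez. Approximations of mappings. In *Building Bridges II*. Springer, 2019.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

[RT12] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. 23rd ACM–SIAM Symposium on Discrete Algorithms*, 2012.
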